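\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}

\title{Supercritical cusped nodes generate geometric cascades of small
oscillations in mutually inhibitory slow-fast systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cusped nodes produce small-amplitude oscillations in pairs of identical
slow-fast units that inhibit each other. When the cubic coefficient $\Gamma$ of
the cusp is positive, the number of these oscillations is known to be
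independent of the time-scale ratio $\eps$. Here we treat $\Gamma<0$, assuming
that the eigenvalue ratio of the node exceeds $1/2$ and is not an integer.
We prove that solutions from an open set of initial conditions leave the cusp
through a cascade of small relaxation oscillations, whose durations grow
asymptotically by an explicit factor $\rho>1$. The two units exchange the lead
$(\ln(1/\eps)-\ln\ln(1/\eps))/(2\ln\rho)+\OO(1)$ times, and we locate every
exchange of the cascade. These solutions have no limit as $\eps\to0$. They
accumulate on a circle of singular orbits, with a phase that is an explicit
affine function of $\ln(\eps\ln(1/\eps))$. If one of the singular orbits returns
regularly to the funnel, then alternating and non-alternating periodic
mixed-mode oscillations occur on two interlaced infinite sequences of
$\eps$-intervals. We verify the local hypotheses for the Curtu rate model with
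strong inhibition, in an explicit range of inputs.
\end{abstract}

\section{Introduction}
Mixed-mode oscillations (MMOs) combine small-amplitude oscillations (SAOs) with
large excursions. In slow-fast systems they are often traced to a folded node
\cite{desroches2012,wechselberger2005}. A typical passage through such a node has
a singular limit, and its number of SAOs is set by an eigenvalue ratio and not by
the time-scale ratio $\eps$. Kristiansen and Pedersen \cite{kristiansen2023}
obtained a similar picture at the \emph{cusped node} of two repulsively coupled
FitzHugh-Nagumo units. Pedersen \cite{pedersen2026} extended it to general
mutually inhibitory pairs, under the condition $\Gamma>0$ on the cubic
coefficient of the cusp, and emphasized MMOs in which the two units alternate. Vo
and Wang \cite{vo2026} distinguished strong and weak nodes and related the
direction of the ensuing jump to the parity of the number of twists.

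Here we ask how many SAOs occur, and which unit leads afterwards, when
$\Gamma<0$. The pitchfork of the fast subsystem is then supercritical. A
trajectory that jumps off the symmetric state lands on an attracting sheet next
to the cusp, drifts to a fold and jumps back. To our knowledge the resulting
dynamics has not been analyzed.

We assume that the eigenvalue ratio exceeds $1/2$ and is not an integer, and we
consider solutions that enter through the funnel of the node. Theorem~\ref{thm:main}
shows that their number of SAOs diverges like $\ln(1/\eps)$, with an explicit
constant. It also shows that they have no singular limit: the unit that leads at
a fixed distance from the cusp changes infinitely often as $\eps\to0$. The bound
$1/2$ is sharp, because below it no asymmetric reduced orbit reaches the cusp.
Given a regular return, Theorem~\ref{thm:mmo} shows that decreasing $\eps$ alone
produces alternating and non-alternating MMOs in turn, infinitely often.

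We take the center manifold coefficients from \cite{pedersen2026}, and the
scaling weights and the Weber equation from \cite{kristiansen2023}. A delay of
order $\sqrt{\eps\ln(1/\eps)}$ is familiar from dynamic pitchfork bifurcations
with a small seed \cite{berglund2002}. Cusps with transverse slow flow were
analyzed in \cite{broer2013,jardon2016}. The closest precedents for the lack of a
limit concern nonsmooth systems. Drivas and Mailybaev \cite{drivas2021} found
families of limits for regularized non-Lipschitz singularities, and Simpson and
Jeffrey \cite{simpson2016} used a two-fold to randomize the phase of an
oscillator. In our setting the vector field is smooth, and the main task is to
control an unbounded number of fold passages uniformly.

Section~\ref{sec:framework} contains the general theory,
Section~\ref{sec:curtu} treats the Curtu model, and Section~\ref{sec:discussion}
discusses consequences and limitations.

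\section{General framework for supercritical cusped nodes}
\label{sec:framework}

Let $f$ and $g$ be smooth, and consider
\begin{equation}
\dot x_i=f(x_i,x_j,y_i),\qquad \dot y_i=\eps g(x_i,y_i),\qquad \{i,j\}=\{1,2\}.
\label{eq:full}
\end{equation}
The system commutes with the exchange $\TT$ of the two units. We write $\CC$ for
its critical manifold, and $\CC_a$ for the part where both fast eigenvalues have
negative real part. Let $p^*=(x^*,x^*,y^*,y^*)\in\CC$. Subscripts $1,2,y$ on $f$
denote derivatives in its three arguments, a star denotes evaluation at $p^*$,
and $g_0^*=g(x^*,y^*)$. As in \cite{pedersen2026}, put
\begin{align*}
\Omega&=f_{1y}^*-f_{2y}^*-(f_{11}^*-f_{22}^*)\frac{f_y^*}{2f_1^*},\\
\Gamma&=\frac{f_{111}^*-3f_{112}^*+3f_{122}^*-f_{222}^*}{6}
-\frac{(f_{11}^*-f_{22}^*)(f_{11}^*-2f_{12}^*+f_{22}^*)}{4f_1^*}.
\end{align*}
Our conditions are:
\begin{itemize}
\item[(A1)] inhibitory cusp: $f_1^*=f_2^*<0$ and $f_y^*\ne0$;
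\item[(A2)] supercritical crossing: $\Omega g_0^*>0$ and $\Gamma<0$;
\item[(A3)] non-resonant node: $\mu:=-f_y^*g_x^*/(\Omega g_0^*)$ satisfies
$\mu>3/2$ and $\mu\notin\mathbb N$.
\end{itemize}
Conditions (A1) and (A2) are assumed throughout. Multiplying $\eps$ and dividing
$g$ by $\Omega g_0^*$ changes neither the system nor $\mu$, so we normalize
$\Omega g_0^*=1$. We abbreviate
\[
m=2\mu-3,\qquad L=\ln(1/\eps).
\]

\subsection{Center manifold reduction}
We use the coordinates
\begin{align*}
v&=\tfrac12(x_1+x_2)-x^*, & u&=\tfrac12\sqrt{|\Gamma|}\,(x_1-x_2),\\
w&=\Omega\bigl(\tfrac12(y_1+y_2)-y^*\bigr), & z&=-\tfrac12f_y^*\sqrt{|\Gamma|}\,(y_1-y_2).
\end{align*}
Then $\TT$ changes the signs of $u$ and $z$, and the sign of $u$ tells which unit
leads. Near $p^*$ we have $\dot w/\eps\approx1$, so we take $w$ as the independent
variable and write $'=d/dw$.

\begin{lemma}[Reduction]\label{lem:cm}
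There are a neighborhood of $p^*$ and functions $h,F,G$ of $(u,w,z)$, of class
$C^{10}$, with the following property. For small $\eps$, a solution that has
stayed in the neighborhood for a $w$-interval of length $\sqrt\eps$ satisfies
$v=h+\OO(\eps)$ and
\begin{equation}
\eps u'=F+\OO\bigl(\eps(|u|+|z|)\bigr),\qquad z'=G+\OO\bigl(\eps(|u|+|z|)\bigr)
\label{eq:red}
\end{equation}
for as long as it remains there. The functions $F$ and $G$ are odd in $(u,z)$, and
\begin{gather*}
F(u,w,0)=u\bigl(w-u^2+\OO(w^2+u^4)\bigr),\qquad F_z=-1+\OO(|w|+u^2+z^2),\\
G(u,w,0)=u\bigl(\mu+\OO(|w|+u^2)\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
For $\eps=0$ the only nonzero eigenvalue at $p^*$ is $2f_1^*<0$. Let $v=h(u,w,z)$
be a center manifold of the layer problem, chosen even in $(u,z)$
\cite{carr1981}. By its invariance, $e=v-h$ satisfies $\dot e=\Lambda e+\OO(\eps)$,
where $\Lambda$ is close to $2f_1^*$. This gives $e=\OO(\eps)$.

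Let $F$ and $G$ be the restrictions of $\eps\dot u/\dot w$ and $\dot z/\dot w$ to
$v=h$. Both quotients are independent of $\eps$ and odd in $(u,z)$. Their
$v$-derivatives are therefore $\OO(|u|+|z|)$, which gives \eqref{eq:red}. In the
unscaled coordinates, the coefficients of $z$, $uw$ and $u^3$ in $\dot u$ on the
center manifold are $f_y^*$, $\Omega$ and $\Gamma$ \cite[Lemma~1]{pedersen2026}.
The expansions follow from our scaling and from parity.
\end{proof}

All estimates below keep $(u,w,z)$ small, so the solutions that we follow do not
leave this neighborhood.

\subsection{Critical manifold geometry and singular cascades}
We can write $F=-A\,(z-Q(u,w))$, where $A=1+\OO(|w|+u^2+z^2)$ and $Q$ is odd in
$u$. Near $p^*$ the critical manifold is $z=Q$, and it attracts where $Q_u<0$. The
reduced flow is $Q_uu'=H$, where $H=G(u,w,Q)-Q_w$. We have
\[
Q=wu-u^3+\OO\bigl(|u|(w^2+u^4)\bigr),\qquad
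H=(\mu-1)u+\OO\bigl(|u|(|w|+u^2)\bigr).
\]
The desingularized vector field $(-H,-Q_u)$ has eigenvalues $-(\mu-1)$ and $-1$ at
the origin. Thus $\mu-1$ is the eigenvalue ratio denoted by $\lambda_2/\lambda_1$
in \cite{kristiansen2023}.

\begin{definition}[Funnel]
For $\sigma=\pm1$, the half-funnel $\FF_\sigma$ consists of the points of $\CC_a$
whose reduced orbits stay in $\CC_a$ until they reach $p^*$, and arrive with
$\sigma u>0$ and $u^2=o(|w|)$. Its basin $\mathcal B_\sigma\subset\mathbb R^4$
consists of the points whose layer orbits converge to a point of $\FF_\sigma$.
\end{definition}

For small $w>0$ there are two folds, at $(u,z)=\pm(u_f(w),z_f(w))$, where
\[
u_f=(w/3)^{1/2}(1+\OO(w)),\qquad z_f=2(w/3)^{3/2}(1+\OO(w)).
\]
Let $\tau>0$ be small and $-\frac12\le z/\tau^{3/2}\le\frac14$. There is one point
of the sheet $u>u_f$ above $(w,z)=(\tau,z)$. Let $\Pi(\tau,z)$ be the value of $w$
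at which its reduced orbit reaches the fold. By symmetry, a jump at $w=\tau$ is
followed by a jump at
\[
P(\tau)=\Pi(\tau,-z_f(\tau)).
\]
Finally, for $\mu>3/2$, set $\beta=\frac12\min(1,m)$ and
\begin{equation}
\rho=\left[\frac14\Bigl(\frac{2\mu+1}{2\mu-2}\Bigr)^{2\mu-2}\right]^{1/(2\mu-3)},
\qquad
\kappa=\left[\frac13\Bigl(\frac{\mu}{\mu-1}\Bigr)^{2\mu-2}\right]^{1/(2\mu-3)}.
\label{eq:rho}
\end{equation}
Both numbers exceed $1$, by Bernoulli's inequality.

\begin{lemma}[Singular orbits]\label{lem:sing}
If $\mu<3/2$, no reduced orbit in $\CC_a$ reaches $p^*$ with $u\neq0$ on its final
approach. If $\mu>3/2$, the following statements hold.
\begin{itemize}
\item[(i)] The sets $\mathcal B_\sigma$ are open and non-empty. For each compact
subset of $\FF_\sigma$ and all small $\delta_1>0$, its reduced orbits cross
$w=-\delta_1$ near $p^*$ with $\sigma u>0$ and $u^2<\delta_1^{1+\beta}/8$.
\item[(ii)] We have $\Pi(\tau,0)=\kappa\tau+\OO(\tau^2)$,
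$\partial_z\Pi=\OO(\tau^{-1/2})$, $P(\tau)=\rho\tau+\OO(\tau^2)$ and
$P'(\tau)=\rho+\OO(\tau)$.
\item[(iii)] For small $w\geq 0$ there is a $C^1$ function $\Phi$ with $\Phi(0)=0$,
$\Phi'=1+\OO(w)$ and $\Phi\circ P=\rho\,\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: The funnel.}
Orbits reach $p^*$ through $w<0$, and there
\begin{equation}
\frac{d\ln u^2}{d\ln|w|}=\frac{m+1+\OO(|w|+u^2)}{1+3u^2/|w|}.
\label{eq:exponent}
\end{equation}
If $m<0$, then $(u^2)'\ge-\vartheta u^2/(|w|+3u^2)$ for some $\vartheta\in(0,1)$.
An orbit that reaches $p^*$ with $u\ne0$ would satisfy both $u^2\le|w|/3$ and
$u^2\ge c|w|^\vartheta$ for some $c>0$, which is impossible.

If $m>0$ and $\delta_0$ is small, then \eqref{eq:exponent} exceeds $1+\beta$ on the
set $\{-\delta_0<w<0,\ \sigma u>0,\ u^2<|w|^{1+\beta}/8\}$. This open set is
therefore forward invariant and lies in $\FF_\sigma$. Every orbit in $\FF_\sigma$
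enters it, because \eqref{eq:exponent} gives $u^2=|w|^{m+1+o(1)}$. Normal
attraction of $\CC_a$ and compactness now give (i).

\smallskip
\textbf{Step 2: A first integral.}
Put
\begin{equation}
w=\tau s,\qquad u=\tau^{1/2}U,\qquad z=\tau^{3/2}Z.
\label{eq:scale}
\end{equation}
The functions $\bar Q=\tau^{-3/2}Q$ and $\bar H=\tau^{-1/2}H$ extend to $C^3$
functions of $(U,s,\sqrt\tau)$ that are even in $\sqrt\tau$. On compact sets,
\[
\bar Q=sU-U^3+\OO(\tau),\qquad \bar H=(\mu-1)U+\OO(\tau),
\]
together with their derivatives. For $U>0$ the reduced orbits solve
$ds/dU=\bar Q_U/\bar H$. This equation is regular at the fold, and its solutions
cross the fold transversally.

Let $J(U,s)$ be the value of $s$ at which the solution through $(U,s)$ meets the
fold. For $\tau=0$, differentiation along solutions and evaluation on $s=3U^2$
confirm that $J$ equals
\[
J_0(U,s)=\left[\frac{(ms+3U^2)^{m+1}}{3(m+1)^{m+1}U^2}\right]^{1/m}.
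\]
By transversality, $J$ is defined for small $\tau$ on any compact subset of
$\{s\ge1,\ U>0,\ \bar Q_U\le0\}$. It is $C^2$ in $(U,s,\sqrt\tau)$ and even in
$\sqrt\tau$. It satisfies
\begin{equation}
J_U\bar H+J_s\bar Q_U=0,\qquad J_s>0,\qquad J\ge s.
\label{eq:J}
\end{equation}
Now $\Pi(\tau,z)=\tau J(U_0,1)$, where $U_0>2/3$ is the simple root of
$\bar Q(U_0,1)=z/\tau^{3/2}$. As $\tau\to0$, this root tends to $1$ for $z=0$ and
to $2/\sqrt3$ for $z=-z_f(\tau)$. Since $J_0(1,1)=\kappa$ and
$J_0(2/\sqrt3,1)=\rho$, we obtain (ii).

\smallskip
\textbf{Step 3: Linearization.}
Following Koenigs, define $\Phi(w)=\lim_{n\to\infty}\rho^nP^{-n}(w)$. The
derivative of the $n$th term is $\prod_{j=1}^n\rho/P'(P^{-j}w)$. By (ii) it
converges uniformly to a function $1+\OO(w)$, which gives (iii).
\end{proof}

\begin{definition}[Singular cascades]
For $\theta\in\mathbb R$, let $\omega_j=\Phi^{-1}(\rho^{\theta+j})$ for all
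sufficiently negative integers $j$. The cascade $\gamma_\theta$ is the singular
orbit that jumps from a fold at each $\omega_j$, and follows the attracting sheet
with $\operatorname{sign}u=(-1)^j$ for $\omega_{j-1}<w<\omega_j$.
\end{definition}

Each cascade leaves $p^*$ through infinitely many jumps in finite slow time. We
have $\gamma_{\theta+1}=\TT\gamma_\theta$, and $\gamma_\theta=\gamma_{\theta'}$
exactly when $\theta-\theta'\in2\mathbb Z$. The cascades thus form a circle.

\subsection{Passage through the cusp and the first jump}

\begin{lemma}[Delayed departure]\label{lem:pass}
Assume (A3), let $K\subset\mathcal B_\sigma$ be compact, and fix a sufficiently
small $\delta_1>0$. For small $\eps$, each solution from $K$ passes near $p^*$
from $w=-\delta_1$ to a value
\[
\tau_0=\sqrt{(\mu-\tfrac32)\,\eps L}+\OO(\sqrt\eps),
\]
at which $u=\frac12\sigma(-1)^{\lfloor\mu\rfloor}\sqrt{\tau_0}$ and
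$z=\OO(\sqrt{\eps\tau_0})$. On $[-\delta_1,\tau_0]$ the function $u$ has exactly
$\lfloor\mu\rfloor$ zeros. They are simple and lie at $w=\OO(\sqrt\eps)$. All
estimates are uniform on $K$.
\end{lemma}

\begin{proof}
By Fenichel theory \cite{fenichel1979}, the solution follows a reduced orbit in
$\FF_\sigma$ up to $w=-\delta_1$, with an error that tends to zero uniformly on
$K$. From there on Lemma~\ref{lem:cm} applies. We write \eqref{eq:red} as
\[
\eps u'=au-bz,\qquad z'=cu+dz,
\]
with coefficients that depend on the solution and satisfy
\begin{align*}
a&=w-u^2+\OO(w^2+u^4+\eps), & b&=1+\OO(|w|+u^2+z^2+\eps),\\
c&=\mu+\OO(|w|+u^2+\eps), & d&=\OO(1).
\end{align*}

\smallskip
\textbf{Step 1: Approach.}
Let $\ell=-w\in[M\sqrt\eps,\delta_1]$, and put $j=z/(wu)$ and
$E=2\ell^\beta+C_0\eps/\ell^2$. We choose $C_0$ large, then $M$ large and
$\delta_1$ small, so that in particular $E\le1/2$. We claim that
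\begin{equation}
0<u^2<\ell^{1+\beta},\qquad |j-1|<E.
\label{eq:boot}
\end{equation}
This holds at $\ell=\delta_1$ by Lemma~\ref{lem:sing}(i), and there
$u^2<\delta_1^{1+\beta}/4$. We have
\[
j'=\frac{c-j}{w}+d\,j+\frac{\ell j}{\eps}\Bigl(\frac aw-bj\Bigr).
\]
While \eqref{eq:boot} holds, this gives
\[
\frac{\eps}{\ell j}\,j'=1-j+\frac{u^2}{\ell}+\OO\Bigl(\ell+\frac{\eps}{\ell^2}\Bigr).
\]
The last two terms together have modulus at most $3E/4$. Also
$\eps|E'|/(\ell j)\le4E/M^2<E/4$. Hence $|j-1|$ cannot reach $E$.

Next, $(\ln|z|)'=c/(wj)+d=(\mu/w)(1+\OO(E))$, and
$\int E\,d\ell/\ell=\OO(\delta_1^\beta+M^{-2})$. Since $u=z/(wj)$,
\begin{equation}
\frac23\le\frac{u(w)}{u(-\delta_1)}\Bigl(\frac{\delta_1}{\ell}\Bigr)^{\mu-1}\le\frac32 .
\label{eq:power}
\end{equation}
As $2(\mu-1)>1+\beta$, this gives $0<u^2\le\frac9{16}\ell^{1+\beta}$, and the claim
follows.

\smallskip
\textbf{Step 2: The Weber region.}
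Put $w=\sqrt\eps\,T$, $u=\eps^{(\mu-1)/2}\tilde u$ and $z=\eps^{\mu/2}\tilde z$.
Then $u^2/\sqrt\eps=\eps^{m/2}\tilde u^2$, and $m>0$. On bounded sets the system
therefore converges to
\[
\frac{d\tilde u}{dT}=T\tilde u-\tilde z,\quad \frac{d\tilde z}{dT}=\mu\tilde u,
\qquad\text{so that}\qquad
\frac{d^2\tilde u}{dT^2}-T\frac{d\tilde u}{dT}+(\mu-1)\tilde u=0.
\]
We use the following facts about parabolic cylinder functions
\cite[Ch.~8]{erdelyi1953}. The solution $U_*(T)=e^{T^2/4}D_{\mu-1}(-T)$ is
asymptotic to $|T|^{\mu-1}$ as $T\to-\infty$. Its multiples are the only solutions
of polynomial growth there. For non-integer $\mu>1$ it has exactly
$\lfloor\mu\rfloor$ real zeros, and $U_*\sim c_\mu T^{-\mu}e^{T^2/2}$ as
$T\to+\infty$, with $c_\mu\ne0$. In particular $\tilde z/\tilde u\to0$ along this
solution as $T\to+\infty$.

By Step~1, $(\tilde u,\tilde z)$ is bounded at $T=-M$. Take any sequence of
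solutions from $K$ with $\eps\to0$. A subsequence converges in $C^1$ on compact
$T$-intervals. By \eqref{eq:power}, the limit of $\tilde u$ is $\sigma CU_*$, with
$C$ in a fixed compact subset of $(0,\infty)$.

Fix a large $M'$. It follows that, for small $\eps$, the function $u$ has exactly
$\lfloor\mu\rfloor$ zeros on $[-\delta_1,M'\sqrt\eps]$, all simple and with
$T>-M$. Moreover, at $w=M'\sqrt\eps$,
\[
|z/u|<\sqrt\eps,\qquad u^2/w\asymp\eps^{m/2},\qquad
\operatorname{sign}u=\sigma(-1)^{\lfloor\mu\rfloor}.
\]

\smallskip
\textbf{Step 3: Growth.}
Put $k=z/u$ and $\xi=u^2/w$. While $w\geq M'\sqrt\eps$ is small, $|k|\le\sqrt\eps$
and $\xi\le1/4$, we have
\[
a-bk=w\bigl(1-\xi+\OO(w+\sqrt\eps/w)\bigr)\ge2w/3.
\]
Since $k'=c+dk-k(a-bk)/\eps$ and $M'$ is large, $|k|$ cannot reach $\sqrt\eps$.
Furthermore,
\begin{equation}
(\ln\xi)'=\frac{2w}{\eps}\bigl(1-\xi+\OO(w+\sqrt\eps/w)\bigr)\ge\frac w\eps .
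\label{eq:growth}
\end{equation}
Thus $\xi$ reaches $1/4$ at some $\tau_0=\OO(\sqrt{\eps L})$, and
$\int w\xi/\eps\,dw\le\int\xi'\,dw\le1/4$. Integrating \eqref{eq:growth} yields
\[
\frac m2L=\frac{\tau_0^2}{\eps}+\OO\Bigl(1+\frac{\tau_0^3}{\eps}+\frac{\tau_0}{\sqrt\eps}\Bigr)
=\frac{\tau_0^2}{\eps}+\OO(\sqrt L).
\]
This is the formula for $\tau_0$. The bound on $z$ follows from $|k|\le\sqrt\eps$.
\end{proof}

\subsection{The cascade of relaxation oscillations}
The next lemma describes half an oscillation. Its constants do not depend on the
distance from the cusp, which is what allows us to iterate it.

\begin{lemma}[One swing]\label{lem:swing}
Let $\mu>3/2$. There are $\delta,\eta_0>0$ with the following property. Suppose
that $0<\tau\le\delta$ and $\eta:=\eps/\tau^2\le\eta_0$, and that a solution of
\eqref{eq:red} has
\[
u(\tau)=\tfrac12\sqrt\tau,\qquad -\tfrac12\le z(\tau)/\tau^{3/2}\le\tfrac14 .
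\]
Then it reaches $u=-\frac12\sqrt w$ at a first value $\hat\tau>\tau$. In between,
$u$ has exactly one zero $\hat w$, which is simple. Uniformly in $\tau$ and $\eps$,
\[
\hat w,\ \hat\tau=\Pi(\tau,z(\tau))+\OO(\sqrt\eps),\qquad
z(\hat\tau)=z_f(\hat\tau)+\OO(\sqrt{\eps\hat\tau}).
\]
\end{lemma}

\begin{proof}
We use the scaling \eqref{eq:scale}, and in this proof $'=d/ds$. Constants
$c,C>0$ are independent of $\tau$ and $\eta$. With $q=Z-\bar Q(U,s)$, the
equations on bounded sets are
\begin{align}
\eta U'&=-Aq+\OO(\tau\eta),\qquad A=1+\OO(\tau), \label{eq:U}\\
q'&=\bar H-\bar Q_UU'+\OO\bigl(\tau(|q|+\eta)\bigr) \label{eq:q1}\\
&=(\mu-1)U+A\bar Q_U\,q/\eta+\OO(\tau). \label{eq:q2}
\end{align}
Also $Z'=\mu U+\OO(\tau)$.

Fix $s_{\max}=2+\max\{J_0(U,1):2/3\le U\le2\}$. For large $R$ and small $\delta$,
the solution stays in the box $|U|\le R$, $|Z|\le R^2$ for $1\le s\le s_{\max}$.
Indeed, \eqref{eq:U} points inward at $U=\pm R$, and
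$|Z|\le1+(\mu+1)Rs_{\max}<R^2$. Let $U_0\in(2/3,2)$ solve $\bar Q(U_0,1)=Z(1)$, so
that $\Pi(\tau,z(\tau))=\tau J(U_0,1)$.

\smallskip
\textbf{Step 1: Landing.}
For $s\le1+\sqrt\eta$ we have $Z=Z(1)+\OO(\sqrt\eta)$. On $1/2\le U\le2/3$ we have
$\bar Q\ge10/27-\OO(\tau)$, so $q\le-1/10$ there. Hence $U$ passes $2/3$ in time
$\OO(\eta)$ and does not come back while $s\le1+\sqrt\eta$.

For $U\ge2/3$ we have $\bar Q_U\le-1/4$. By \eqref{eq:q2}, $q'\ge c+c|q|/\eta$
while $q<0$. Thus $q$ first vanishes at some
$s_1=1+\OO(\eta\ln(1/\eta))\le1+\sqrt\eta$, and $U(s_1)=U_0+\OO(\sqrt\eta)$.

\smallskip
\textbf{Step 2: The slow arc.}
Let $s_2$ be the first value after $s_1$ at which $\bar Q_U=0$, or $s_{\max}$ if
there is none. On $[s_1,s_2]$ we have $U>1/2$. By \eqref{eq:q2}, $q'>0$ whenever
$q=0$. Hence $q\ge0$, and then $q'\le C$. Integration of \eqref{eq:U} gives
$\int q\,ds\le C\eta$. Therefore, on $[s_1,s_2]$,
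\begin{equation}
\int|U'|\,ds\le C,\qquad q^2=2\int qq'\,ds\le C\eta .
\label{eq:qbound}
\end{equation}
Put $N=J_s/\bar H$, which is bounded in $C^1$. By \eqref{eq:J} and \eqref{eq:q1},
\[
\frac{d}{ds}J(U(s),s)=N(\bar H-\bar Q_UU')=Nq'+\OO(q+\eta).
\]
We integrate by parts and use \eqref{eq:qbound} to obtain
\begin{equation}
J(U(s),s)=J(U_0,1)+\OO(\sqrt\eta),\qquad s_1\le s\le s_2.
\label{eq:Jconst}
\end{equation}
Since $s\le J$, it follows that $s_2<s_{\max}-1$. The solution therefore does
reach $\bar Q_U=0$, where $J=s$. Hence $s_2=J(U_0,1)+\OO(\sqrt\eta)$. By
\eqref{eq:qbound}, $Z(s_2)$ is within $\OO(\sqrt\eta)$ of the fold value
\[
Z_f(s_2),\qquad Z_f(s):=\tau^{-3/2}z_f(\tau s)=2(s/3)^{3/2}+\OO(\tau).
\]

\smallskip
\textbf{Step 3: The jump.}
After $s_2$, the inequalities $q\ge0$ and $\bar Q_U\ge0$ persist while $U\ge1/4$.
Indeed, they imply $q'\ge c$ and $U'\le C\tau$. Since $\bar Q_{UU}<0$, they also
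imply
\[
(\bar Q_U)'=\bar Q_{UU}U'+\bar Q_{Us}\ge1/2 .
\]
Thus $U'\le-c(s-s_2)/\eta+C\tau$, and $U$ reaches $1/4$ in time $\OO(\sqrt\eta)$.

Over such times $Z=Z_f(s)+\OO(\sqrt\eta)$. For $-\sqrt s/2\le U\le1/4$ we have
$\bar Q\le s/4+\OO(\tau)$. As $2/3^{3/2}>0.38$, this gives $q\ge1/10$ and
$U'\le-c/\eta$. So $U$ crosses zero once, transversally, and reaches $-\sqrt s/2$
after a further time $\OO(\eta)$. The estimates of the lemma follow from
$\tau\sqrt\eta=\sqrt\eps$.
\end{proof}

We now define the phase
\begin{equation}
\Theta(\eps)=\lfloor\mu\rfloor+\log_\rho\Bigl(\kappa\sqrt{(\mu-\tfrac32)\,\eps\ln(1/\eps)}\Bigr).
\label{eq:Theta}
\end{equation}
As in \cite{kristiansen2023}, we count SAOs through the zeros of $u$.

\begin{theorem}[Logarithmically many SAOs and no singular limit]\label{thm:main}
Assume (A1)--(A3), with $\Omega g_0^*=1$. There is $\delta>0$ with the following
property. Let $K\subset\mathcal B_\sigma$ be compact, and fix a sufficiently small
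$\delta_1>0$. For all small $\eps$, every solution from $K$ passes near $p^*$ from
$w=-\delta_1$ to $w=\delta$. During this passage:
\begin{itemize}
\item[(i)] All zeros of $u$ are simple. The first $\lfloor\mu\rfloor$ lie at
$w=\OO(\sqrt\eps)$. The remaining zeros $w_1<w_2<\cdots$ satisfy
\begin{equation}
\Phi(w_k)=\kappa\rho^{k-1}\sqrt{(\mu-\tfrac32)\,\eps L}\;\bigl(1+\OO(L^{-1/2})\bigr).
\label{eq:law}
\end{equation}
The maximum of $|u|$ on $[w_k,w_{k+1}]$ is
$2\sqrt{w_k/3}\,\bigl(1+\OO(w_k+L^{-1/2})\bigr)$.
\item[(ii)] The number of zeros is
\begin{equation}
\frac{\ln(1/\eps)-\ln\ln(1/\eps)}{2\ln\rho}+\OO(1).
\label{eq:count}
\end{equation}
\item[(iii)] Suppose that $\eps_i\to0$ and $\Theta(\eps_i)\to\theta$ modulo $2$.
Then the solutions, as functions of $w$, converge to $\gamma_\theta$ if $\sigma=1$
and to $\gamma_{\theta+1}$ if $\sigma=-1$. The convergence is locally uniform on
$(0,\delta]$ away from the jumps. Every $\theta$ occurs, so no solution from $K$
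has a limit as $\eps\to0$.
\end{itemize}
All estimates are uniform in $k$ and in the initial point in $K$.
\end{theorem}

\begin{proof}
\textbf{Part (i).}
At the value $\tau_0$ of Lemma~\ref{lem:pass} we have $\eps/\tau_0^2=\OO(1/L)$ and
$z/\tau_0^{3/2}=\OO(L^{-1/2})$. Hence Lemma~\ref{lem:swing} applies, after a
reflection by $\TT$ if necessary. It yields $w_1$ and $\tau_1=\hat\tau$. By
Lemma~\ref{lem:sing}(ii),
\[
\tau_1=\Pi(\tau_0,0)+\OO(\sqrt\eps)=\kappa\sqrt{(\mu-\tfrac32)\,\eps L}+\OO(\sqrt\eps).
\]
After another reflection we have $u=\frac12\sqrt{\tau_1}$ and
$z=-z_f(\tau_1)+\OO(\sqrt{\eps\tau_1})$. This is admissible in
Lemma~\ref{lem:swing}, because $2/3^{3/2}<1/2$.

We repeat the argument as long as $\tau_k\le\delta$. The ratio $\eps/\tau_k^2$ only
decreases, and $\partial_z\Pi=\OO(\tau^{-1/2})$. Therefore
\[
\tau_{k+1}=P(\tau_k)+\OO(\sqrt\eps),\qquad w_k=\tau_k+\OO(\sqrt\eps),
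\]
with constants independent of $k$. By Lemma~\ref{lem:sing}(iii),
\[
\rho^{-k}\Phi(\tau_{k+1})-\rho^{-(k-1)}\Phi(\tau_k)=\OO(\rho^{-k}\sqrt\eps).
\]
These errors have sum $\OO(\sqrt\eps)$, however many swings occur. Since
$\Phi(\tau_1)=\tau_1+\OO(\eps L)$, we obtain \eqref{eq:law}.

In the proof of Lemma~\ref{lem:swing}, $U'\ge-C\tau$ before $s_1$ and
$U'\le C\tau$ afterwards. Thus
\[
\max U=U_0+\OO(\tau+\sqrt\eta)=2/\sqrt3+\OO(\tau+\sqrt\eta)
\]
in every swing after the first. This gives the amplitude.

\smallskip
\textbf{Part (ii).}
The last zero $w_k\le\delta$ is comparable to $\delta$. By \eqref{eq:law}, its
index is $k=-\log_\rho\sqrt{\eps L}+\OO(1)$.

\smallskip
\textbf{Part (iii).}
By symmetry we may take $\sigma=1$. Write $\Theta(\eps_i)=\theta-2l_i+o(1)$ with
$l_i\in\mathbb Z$, and put $j=k-1-\lfloor\mu\rfloor-2l_i$. By \eqref{eq:law},
\[
\log_\rho\Phi(w_k)=\theta+j+o(1).
\]
The sign of $u$ just before $w_k$ is $(-1)^{\lfloor\mu\rfloor+k-1}=(-1)^j$. So the
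jump values and the signs converge to those of $\gamma_\theta$.

Between jumps, \eqref{eq:qbound} and \eqref{eq:Jconst} show that the solution
approaches $\CC_a$ and that $J$ approaches a constant. By \eqref{eq:J}, $J_U>0$ on
the attracting sheet, so these two facts determine the limit of $(u,z)$. It is the
slow arc of $\gamma_\theta$. Lemma~\ref{lem:cm} then gives the convergence of $v$.
Finally, $\Theta$ is continuous and tends to $-\infty$ as $\eps\to0$, so every
$\theta$ occurs.
\end{proof}

\begin{remark}
The oscillations counted in \eqref{eq:count} are indeed small. By (i), the number
whose amplitude exceeds any fixed positive level stays bounded as $\eps\to0$. They
occur at fixed $\mu$, unlike the unboundedly many SAOs near a cusped saddle-node
\cite{kristiansen2023}, where $\mu$ tends to infinity as $\eps\to0$.
\end{remark}

\subsection{Alternating and non-alternating MMOs}
To obtain MMOs we need a return to the funnel. We call a jump \emph{generic} if it
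starts at a non-degenerate fold with one zero and one negative fast eigenvalue,
the slow flow there is transverse to the projected fold, and the jump lands in
$\CC_a$. We assume:
\begin{itemize}
\item[(R)] some cascade $\gamma_{\theta_*}$, continued by finitely many arcs in
$\CC_a$ and generic jumps, reaches $\FF_{+1}$.
\end{itemize}
We use the classical shadowing theorem for such orbits
\cite{fenichel1979,mishchenko1980,szmolyan2004}. Let $p_1$ and $p_2$ be interior
points of slow arcs, joined in slow time $T$ by finitely many arcs in $\CC_a$ and
generic jumps. Then the solution at time $T/\eps$ tends to $p_2$ as its initial
point tends to $p_1$ and $\eps\to0$.

\begin{theorem}[Infinitely many changes of pattern]\label{thm:mmo}
Assume (A1)--(A3) and (R). There are a closed ball $V\subset\mathcal B_{+1}$ and
$\alpha\in(0,1/2)$ such that the following holds for all small $\eps$.
\begin{itemize}
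\item[(i)] If $\operatorname{dist}(\Theta(\eps)-\theta_*,2\mathbb Z)<\alpha$, every
solution from $V$ enters the cusp region with $u>0$ at all its passages. These
solutions include a periodic orbit with one passage per period.
\item[(ii)] If $\operatorname{dist}(\Theta(\eps)-\theta_*,2\mathbb Z+1)<\alpha$,
every solution from $V$ enters with $u>0$ and $u<0$ alternately. These solutions
include a periodic orbit with two passages per period, on which $\TT$ acts as the
shift by half a period.
\end{itemize}
In each passage the number of zeros of $u$ is given by \eqref{eq:count}. The
values of $\eps$ in (i) and (ii) form two interlaced sequences of intervals that
accumulate at $0$.
\end{theorem}

\begin{proof}
Choose $p_1$ inside a slow arc of $\gamma_{\theta_*}$, with $0<w(p_1)<\delta$.
Choose $p_2\in\FF_{+1}$ inside a slow arc of its continuation, and let $V$ be a
small closed ball about $p_2$. By shadowing, the time-$T/\eps$ map sends some open
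neighborhood $V_1$ of $p_1$ into $V$ for all small $\eps$. Choose $\alpha$ so that,
for $|\theta-\theta_*|\le\alpha$, the cascade $\gamma_\theta$ crosses $w=w(p_1)$
inside a slow arc and in $V_1$.

Define a map $\mathcal R_\eps$ on $V$ as follows. Follow the solution through the
cusp region up to $w=w(p_1)$, and then for a further time $T/\eps$. This map is
continuous, because $\dot w>0$ during the passage.

By Theorem~\ref{thm:main}(iii) and compactness, for small $\eps$ the crossing of
$w=w(p_1)$ lies in $V_1$ in case (i) and in $\TT V_1$ in case (ii). Hence
$\mathcal R_\eps(V)\subset V$ in case (i) and $\mathcal R_\eps(V)\subset\TT V$ in
case (ii). Iteration and symmetry give the sign patterns. Brouwer's theorem,
applied to $\mathcal R_\eps$ and to $\TT\mathcal R_\eps$ respectively, gives the
periodic orbits. The last assertion holds because $\Theta$ is continuous, strictly
increasing and unbounded below for small $\eps$.
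\end{proof}

Condition (R) is compatible with any fast dynamics that has a supercritical cusp.

\begin{proposition}\label{prop:return}
If $(f,g)$ satisfies (A1)--(A3), there is a smooth $\tilde g$, equal to $g$ near
$(x^*,y^*)$, such that $(f,\tilde g)$ also satisfies (R).
\end{proposition}

\begin{proof}
Since $f_2^*f_y^*\ne0$, the map $\chi=(x_1,y_1)$ is a coordinate chart on a
$\TT$-invariant neighborhood of $p^*$ in $\CC$. Let $X$ be a $\TT$-equivariant
vector field that differs from the reduced field only on a compact subset of
$\CC_a$ in this chart. Put $\tilde g=dy_1(X)\circ\chi^{-1}$ on the image of $\chi$,
and $\tilde g=g$ elsewhere. By equivariance, $\tilde g(x_2,y_2)=dy_2(X)$. Since
$(y_1,y_2)$ are local coordinates on $\CC_a$, the reduced field of $(f,\tilde g)$
is $X$. It therefore suffices to modify the reduced field.

Take a cascade and one of its landing points $(u_L,w_L)$, close to $p^*$ and with
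$u_L>0$. Draw an arc from this point along $u=u_L$ to $w=-w_L$, and then along
$w=-w_L$ down into the invariant set of Step~1 in the proof of
Lemma~\ref{lem:sing}. Continue it along the reduced orbit to $p^*$, and round the
corners. The arc lies in $\CC_a\cap\{u>0\}$.

The earlier slow arcs of the cascade have $w>0$ and
$|u|\le(\rho^{-1/2}+o(1))u_L$. They thus avoid a thin tube around the two new
segments, and also its mirror image. With a cutoff in this tube, make $X$
positively tangent to the whole arc, and extend the change by symmetry. The
cascade now lands in $\FF_{+1}$. Its jumps are generic, because
$Q_{uu}\ne0$ and $H\ne0$ on the folds.
\end{proof}

\section{Supercritical cusped nodes in the Curtu model}
\label{sec:curtu}
The rate model of \cite{curtu2010}, in the form used in \cite{pedersen2026}, is
\eqref{eq:full} with
\[
f=-x_i+S(I-bx_j-y_i+x_i),\qquad g=-y_i+cx_i,\qquad
S(x)=\frac1{1+e^{-r(x-\theta_0)}}.
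\]
In this section $b,c,r,I,\theta_0$ are the parameters of the model. For
$b=0.6055$, Pedersen \cite{pedersen2026} found $\Gamma>0$. We show that strong
inhibition reverses this sign. Let $b\ge3$, $c>0$ and $r(1+b)>4$, and put
\[
p=\frac1{r(1+b)},\qquad x^*=\frac{1+\sqrt{1-4p}}2,\qquad
y^*=I+(1-b)x^*-S^{-1}(x^*).
\]
The symmetric point $p^*$ with these coordinates lies on $\CC$, and there
\[
S'=rp=\frac1{1+b},\qquad S''=-r^2p\sqrt{1-4p},\qquad S'''=r^3p(1-6p).
\]
Hence $f_1^*=f_2^*=-b/(1+b)$ and $f_y^*=-1/(1+b)$, which is (A1). Substitution in
the definitions of $\Omega$ and $\Gamma$ gives
\begin{align*}
\Omega&=-\frac{(1+b)^2}{2b}S''=\frac{r(1+b)\sqrt{1-4p}}{2b}>0,\\
\Gamma&=(1+b)^3\Bigl[\frac{S'''}6+\frac{1-b^2}{4b}(S'')^2\Bigr]
=r^2(1+b)^2\Bigl[\frac{1-6p}6-\frac{b-1}{4b}(1-4p)\Bigr].
\end{align*}
For $b\ge3$ we have $(b-1)/(4b)\ge1/6$. The last bracket is then at most $-p/3$,
so $\Gamma<0$. Moreover $g_0^*=I_0-I$ and $\mu=I_1/(I_0-I)$, where
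\[
I_0=(b+c-1)x^*+S^{-1}(x^*),\qquad I_1=\frac{2bc}{r(1+b)^2\sqrt{1-4p}}.
\]
Conditions (A1)--(A3) therefore hold whenever
\[
I_0-\tfrac23I_1<I<I_0,\qquad I_1/(I_0-I)\notin\mathbb N.
\]
Theorem~\ref{thm:main} then applies, with $\eps$ replaced by $\Omega g_0^*\eps$.

For example, keep the values $r=10$, $c=0.63$ and $\theta_0=0.2$ of
\cite{pedersen2026}, and take $b=3$. Then $I_0\approx3.1262$ and
$I_1\approx0.0249$. The input $I=I_0-\frac25I_1\approx3.1162$ gives $\mu=5/2$, and
\eqref{eq:rho} gives $\rho=\sqrt2$. During the passage the two populations exchange
dominance
\[
\log_2(1/\eps)-\log_2\ln(1/\eps)+\OO(1)
\]
times. On average, each halving of $\eps$ adds one exchange.

\section{Discussion}
\label{sec:discussion}
The sign of $\Gamma$ separates two kinds of cusped node. For $\Gamma>0$, the SAO
count comes from the Weber equation
\cite{kristiansen2023,pedersen2026}. For $\Gamma<0$, under (A3), the Weber
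oscillations are followed by a cascade whose length diverges as $\eps\to0$.

In the limit, the passage retains only the side from which the solution entered.
The phase of the outgoing rhythm is then set by $\eps$ through \eqref{eq:Theta}.
Under (R), the singular geometry alone consequently cannot decide whether the two
units alternate. Both patterns occur for arbitrarily small $\eps$, with all other
parameters fixed.

These results have limits. We exclude integer $\mu$, for which the Weber solution
is a polynomial and higher-order terms govern the departure. The error bound in
\eqref{eq:law} decays only logarithmically, so the formula need not be accurate at
moderate $\eps$. Theorem~\ref{thm:mmo} gives trapping regions and periodic orbits
in the stated intervals of $\eps$, but not uniqueness or asymptotic stability of
those orbits. Finally, Proposition~\ref{prop:return} shows that (R) can be met
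within the class \eqref{eq:full}, but we have not established (R) for the Curtu
model. Finding such a return in a biophysical model is a natural next step.

\begin{thebibliography}{99}
\bibitem{desroches2012} M. Desroches, J. Guckenheimer, B. Krauskopf, C. Kuehn,
H. M. Osinga, M. Wechselberger, Mixed-mode oscillations with multiple time scales,
SIAM Rev. 54 (2012) 211--288.
\bibitem{wechselberger2005} M. Wechselberger, Existence and bifurcation of canards
in $\mathbb R^3$ in the case of a folded node, SIAM J. Appl. Dyn. Syst. 4 (2005)
101--139.
\bibitem{kristiansen2023} K. U. Kristiansen, M. G. Pedersen, Mixed-mode
oscillations in coupled FitzHugh-Nagumo oscillators: Blow-up analysis of cusped
singularities, SIAM J. Appl. Dyn. Syst. 22 (2023) 1383--1422.
\bibitem{pedersen2026} M. G. Pedersen, Cusped singularities organize mixed-mode
oscillations in mutually inhibitory slow-fast systems, arXiv:2605.03606 (2026).
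\bibitem{vo2026} T. Vo, Y. Wang, A symmetric mechanism for symmetry-breaking in
oscillator networks with strong nonlinear coupling, arXiv:2606.17780 (2026).
\bibitem{berglund2002} N. Berglund, B. Gentz, Pathwise description of dynamic
pitchfork bifurcations with additive noise, Probab. Theory Relat. Fields 122
(2002) 341--388.
\bibitem{broer2013} H. W. Broer, T. J. Kaper, M. Krupa, Geometric
desingularization of a cusp singularity in slow-fast systems with applications to
Zeeman's examples, J. Dyn. Differ. Equ. 25 (2013) 925--958.
\bibitem{jardon2016} H. Jard\'on-Kojakhmetov, H. W. Broer, R. Roussarie, Analysis
of a slow-fast system near a cusp singularity, J. Differ. Equ. 260 (2016)
3785--3843.
\bibitem{drivas2021} T. D. Drivas, A. A. Mailybaev, ``Life after death'' in
ordinary differential equations with a non-Lipschitz singularity, Nonlinearity 34
(2021) 2296--2326.
\bibitem{simpson2016} D. J. W. Simpson, M. R. Jeffrey, Fast phase randomization
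via two-folds, Proc. R. Soc. A 472 (2016) 20150782.
\bibitem{carr1981} J. Carr, Applications of Centre Manifold Theory,
Springer-Verlag, New York, 1981.
\bibitem{fenichel1979} N. Fenichel, Geometric singular perturbation theory for
ordinary differential equations, J. Differ. Equ. 31 (1979) 53--98.
\bibitem{erdelyi1953} A. Erd\'elyi, W. Magnus, F. Oberhettinger, F. G. Tricomi,
Higher Transcendental Functions, Vol.~II, McGraw-Hill, New York, 1953.
\bibitem{mishchenko1980} E. F. Mishchenko, N. Kh. Rozov, Differential Equations
with Small Parameters and Relaxation Oscillations, Plenum Press, New York, 1980.
\bibitem{szmolyan2004} P. Szmolyan, M. Wechselberger, Relaxation oscillations in
$\mathbb R^3$, J. Differ. Equ. 200 (2004) 69--104.
\bibitem{curtu2010} R. Curtu, Singular Hopf bifurcations and mixed-mode
oscillations in a two-cell inhibitory neural network, Phys. D 239 (2010) 504--514.
\end{thebibliography}
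\end{document}
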